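\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{\psi}}
\newcommand{\bZ}{\boldsymbol{\Psi}}
\newcommand{\Xs}{X^\star}
\newcommand{\eps}{\varepsilon}

\title{On the predictive optimality of the median order of smoothness:\\
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of a polynomial smoother can be chosen by taking the median
probability model under a mixture of $g$-priors. The main theorem of
Taylor-Rodriguez and Ghosh (2015) states that, with an orthogonal basis, this
choice is asymptotically optimal for prediction. We prove the theorem from two
elementary inequalities, with no interchange of limits and no argmax theorem.
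The proof applies to every proper mixing distribution and every prior on the
models, whenever the largest degree is $o(n)$. It gives a finite-sample bound on
the excess loss, and shows that the posterior moment condition in the original
statement can be dropped. It also avoids an ordering of the shrinkage factors
that the original proof uses and that does not hold in general.
\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=\mu(X_i)+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\]
where the pairs $(X_i,Y_i)$ are independent copies of
$(X,Y)\in[0,1]\times\mathbb{R}$, with $\E[Y^2]<\infty$ and $\E[Y|X]=\mu(X)$.
The function $\mu$ is to be fitted by a polynomial whose degree, or {\sl order
of smoothness}, is selected from $\{0,\ldots,N\}$. The bound $N\geq1$ may grow
with $n$. A convenient Bayesian choice is the median probability model (MPM),
which keeps the terms whose posterior inclusion probability is at least $1/2$.

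\citet{BB} proved that the MPM minimizes the posterior predictive squared error
in orthogonal and in nested designs, for priors that shrink a given coefficient
in the same way in all models. \citet{BBGR} enlarged the class of priors for
which this is known. Under mixtures of $g$-priors \citep{Liang,Womack},
however, the shrinkage changes from model to model. For these priors and an
orthogonal basis, Theorem~1 of \citet{TG} states that the MPM attains the
minimum loss asymptotically, provided that $N/n\to0$ and that the full-model
posterior mean of the mixing parameter $\omega$ converges almost surely to a
finite limit.

Their proof is the only one we know of. It first orders the shrinkage factors
as $\xi_N\leq\cdots\leq\xi_0$, and deduces from Jensen's inequality that they
all tend to one. It then compares the loss with the loss in the absence of
shrinkage, by taking a pointwise limit in a sum of $N$ terms, applying dominated
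convergence, and invoking the argmax theorem of \citet{Ferger}. The first step
is not valid in general: the ordering can fail, and $\xi_k$ need not tend to
one (Section~\ref{sec:shrink}).

We keep the comparison loss of \citet{TG} and replace the rest of the argument
by one observation. Shrinkage in model $k$ affects the loss only through the
product $(1-\xi_k)R_k^2$, where $R_k^2$ is the coefficient of determination,
and Bayes' formula makes this product small for all models and all data at
once. The resulting bound is deterministic. The sampling distribution is needed
only to keep the sample variance bounded.

Section~2 sets out the models and priors. Section~3 defines the loss and
contains the whole proof. Section~4, which the proof does not use, gives
examples that clarify the role of the assumptions, and Section~5 concludes.

\section{Preliminaries: orthogonal bases and mixtures of $g$-priors}

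\subsection{The orthogonal basis}

Let $\psi_0=1,\psi_1,\ldots,\psi_N$ be polynomials with $\deg\psi_j=j$, scaled
so that $|\psi_j|\leq1$ on $[0,1]$, as the Legendre polynomials are. Write
$\bz_j=(\psi_j(x_1),\ldots,\psi_j(x_n))'$, and let $\Xs$ be the covariate value
at which a new response $Y^\star$ is to be predicted. We assume that, for a
constant $C$,
\begin{equation}\label{eq:orth}
\bz_0,\ldots,\bz_N\text{ are nonzero and orthogonal},\qquad
\E[\psi_j(\Xs)^2]\leq C\,\bz_j'\bz_j/n\quad\text{for all }j.
\end{equation}
This is the setting in which \citet[Sections 3.1 and 4]{TG} derive their loss
and state their theorem. They take the Gram matrix of the design to be diagonal,
and identify its diagonal with the corresponding quantities at $\Xs$. Once the
normalization $1/n$ is supplied, this is the case $C=1$. Designs that are not
exactly orthogonal are treated in Section~\ref{sec:design}.

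Model $\bg_k$ contains the terms of degree at most $k$, so its inclusion
indicators are $\gamma_{k,j}=\mathrm{I}(j\leq k)$. By orthogonality, the least
squares coefficient $\hat\lambda_j$ of $\psi_j$ is the same in all models that
contain it. With $s^2=n^{-1}\sum_i(y_i-\bar y)^2$, the coefficient of
determination of $\bg_k$ satisfies
\begin{equation}\label{eq:R}
s^2R_k^2=\sum_{j=1}^k\hat\lambda_j^2\,\bz_j'\bz_j/n .
\end{equation}

\subsection{Priors and posterior shrinkage}

Let $\bZ_k=(\bz_1,\ldots,\bz_k)$, and let $\mathbf{P}_0$ be the projection onto
$\bz_0$. Under $\bg_k$ the working likelihood and the prior are
\[
\by\sim\mathrm{N}\bigl(\lambda_0\bz_0+\bZ_k\bl_k,\;\tau^{-1}\mathbf{I}\bigr),
\qquad
\bl_k\,|\,\tau,\omega\sim\mathrm{N}\Bigl(\mathbf{0},\;
\frac{n}{\omega\tau(k+2)}\bigl[\bZ_k'(\mathbf{I}-\mathbf{P}_0)\bZ_k\bigr]^{-1}\Bigr),
\]
with the reference prior $d\lambda_0\,d\tau/\tau$ and with $\omega\sim\pi$. Here
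$\pi$ is any fixed probability distribution on $(0,\infty)$. This includes the
intrinsic, Zellner--Siow and hyper-$g$ priors of \citet{TG}. The prior
probabilities of the models are arbitrary. Throughout, $n>3$ and the data are
such that the posterior is proper, which is automatic if $s>0$ and $R_N^2<1$.

We recall a standard calculation \citep[see][]{Liang}. Fix $k$ and put
\[
u=u(\omega)=\frac{\omega(k+2)}{n+\omega(k+2)}\in(0,1).
\]
Given $\tau$ and $\omega$, the centered response is normal, with variance
$1/(\tau u)$ in the $k$ directions of the model and $1/\tau$ in the other
$n-1-k$. Its density is thus proportional to
$\tau^{(n-1)/2}u^{k/2}\exp\{-\tau ns^2(1-R_k^2+R_k^2u)/2\}$. Integrating against
$d\tau/\tau$ shows that the posterior of $\omega$ under $\bg_k$ is proportional
to $\ell_k(\omega)\,\pi(d\omega)$, where
\begin{equation}\label{eq:lik}
\ell_k(\omega)=u^{k/2}\bigl(1-R_k^2+R_k^2u\bigr)^{-(n-1)/2},
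\end{equation}
and that $\int\ell_k\,d\pi$ is the Bayes factor of $\bg_k$ against $\bg_0$.
Given $\omega$, the posterior mean of $\bl_k$ is $(1-u)\hat{\bl}_k$. The
shrinkage factor of $\bg_k$ is therefore
\[
\xi_k=1-\E[u\,|\,\by,\bg_k]\in[0,1].
\]

\section{Optimality of the Median Probability Model}

For $j=1,\ldots,N$, define the inclusion probabilities and their shrunken
versions by
\[
p_j=\sum_{l=0}^N p(\bg_l|\by)\,\gamma_{l,j},\qquad
\tilde p_j=\sum_{l=0}^N p(\bg_l|\by)\,\xi_l\,\gamma_{l,j}.
\]
Since $p_1\geq\cdots\geq p_N$, there is an order $m$ such that
$\gamma_{m,j}=\mathrm{I}(p_j\geq1/2)$ for all $j$. The model $\bg_m$ is the MPM.
The predictor under $\bg_k$ and the model averaging predictor are
\[
\tilde\mu_k=\bar y+\sum_{j=1}^N\xi_k\gamma_{k,j}\hat\lambda_j\psi_j,
\qquad
\bar\mu=\bar y+\sum_{j=1}^N\tilde p_j\hat\lambda_j\psi_j .
\]
Averaged over $\Xs$, the loss in equation (12) of \citet{TG} is
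\begin{equation}\label{eq:loss}
L(k)=V+\sum_{j=1}^N w_j\,(\tilde p_j-\xi_k\gamma_{k,j})^2,
\end{equation}
where $V$, the mean posterior predictive variance, does not depend on $k$. As
printed there, the weights are $w_j=\hat\lambda_j^2\,\E[\psi_j(\Xs)^4]$.
Expanding the predictive squared error
$V+\E[(\bar\mu(\Xs)-\tilde\mu_k(\Xs))^2]$, for a basis orthogonal under the law
of $\Xs$, gives $w_j=\hat\lambda_j^2\,\E[\psi_j(\Xs)^2]$ instead. We cover both
versions. Indeed, by \eqref{eq:orth}, \eqref{eq:R} and $|\psi_j|\leq1$, both
satisfy
\begin{equation}\label{eq:W}
w_j\geq0,\qquad W_k:=w_1+\cdots+w_k\leq Cs^2R_k^2\quad(0\leq k\leq N),
\end{equation}
and nothing else about the weights will be used.

\begin{theorem}\label{thm:main}
Assume a mixture of $g$-priors as in Section~2, and let $N/n\to0$. There are
numbers $\delta_n\to0$, not depending on the data, such that
\[
0\;\leq\;L(m)-\min_{0\leq k\leq N}L(k)\;\leq\;8Cs^2\delta_n .
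\]
In particular, $L(m)-\min_kL(k)\to0$ almost surely, so the order of the MPM is
asymptotically optimal for prediction under the loss \eqref{eq:loss}.
\end{theorem}

\paragraph{Proof}
Let $\delta_n$ be the supremum of $(1-\xi_k)R_k^2$ over $0\leq k\leq N$ and over
all datasets of size $n$.

\medskip\noindent{\sl Step 1: the excess loss is at most $8Cs^2\delta_n$.}
Put $L^0(k)=V+\sum_jw_j(p_j-\gamma_{k,j})^2$. The choice $k=m$ minimizes every
summand, so it minimizes $L^0$. Using $|a^2-b^2|\leq2|a-b|$ for $a,b\in[-1,1]$,
and then \eqref{eq:W}, we have
\begin{equation}\label{eq:compare}
|L(k)-L^0(k)|\;\leq\;2(1-\xi_k)W_k+2\sum_{l=0}^Np(\bg_l|\by)(1-\xi_l)W_l
\;\leq\;4Cs^2\delta_n .
\end{equation}
Applying this at $m$ and at $k$ gives $L(m)\leq L(k)+8Cs^2\delta_n$ for every
$k$.

\medskip\noindent{\sl Step 2: $\delta_n\to0$.}
Since $R_0^2=0$, we may take $1\leq k\leq N$. Write $r=R_k^2$. Choose $M$ with
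$\pi([1/M,M])\geq1/2$, fix $\eps>0$, and let $n$ be so large that
$M(N+2)/n\leq\eps$. For $\omega\in[1/M,M]$ we have $u\leq\eps$ and
$u^{-k}\leq(1+Mn/k)^k\leq(1+Mn/N)^N$, the last by Bernoulli's inequality. Hence,
by \eqref{eq:lik},
\[
\int\ell_k\,d\pi\;\geq\;\tfrac12\,(1+Mn/N)^{-N/2}\,(1-r+\eps)^{-(n-1)/2}.
\]
On the set where $ru>2\eps$, on the other hand,
$\ell_k\leq(1-r+2\eps)^{-(n-1)/2}$. The ratio of the two bounds dominates the
posterior probability of this set, and it is largest at $r=0$. Since $ru\leq1$,
\begin{equation}\label{eq:key}
(1-\xi_k)R_k^2=\E[ru\,|\,\by,\bg_k]\;\leq\;
2\eps+2\Bigl(1+\frac{Mn}{N}\Bigr)^{N/2}
\Bigl(\frac{1+\eps}{1+2\eps}\Bigr)^{(n-1)/2}.
\end{equation}
The right side involves neither $k$ nor the data. Because $N/n\to0$ and
$t\log(1+M/t)\to0$ as $t\downarrow0$, the factor $(1+Mn/N)^{N/2}$ is $e^{o(n)}$,
while the last factor decays geometrically. Thus $\limsup\delta_n\leq2\eps$ for
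every $\eps>0$.

\medskip
Finally, $s^2\leq n^{-1}\sum_iY_i^2$ is almost surely bounded, by the strong law
of large numbers (QED).

\bigskip
The termwise minimization of $L^0$ is the argument of \citet[Theorem~1]{BB}.
Bounding the numerator and the denominator of a posterior probability
separately, as in Step~2, is the usual device in proofs of posterior consistency
\citep{Schwartz}. For the intrinsic prior Step~2 is immediate, since
$\omega\leq1$ gives $\delta_n\leq(N+2)/n$.

The proof also gives a rate. Put $t=N/n$ and take $\eps=12t\log(1/t)$ in
\eqref{eq:key}. For large $n$ we have $M(N+2)/n\leq\eps\leq1$ and
$(1+\eps)/(1+2\eps)\leq e^{-\eps/3}$, so the last term of \eqref{eq:key} is at
most $2t^{(3/2-o(1))N}\leq2t$. Hence
\[
\delta_n=O\Bigl(\frac Nn\log\frac nN\Bigr),
\]
which is $O(n^{-1/3}\log n)$ for the choice $N=\lfloor n^{2/3}\rfloor$ of
\citet{TG}. Also, since $L\geq V$, the ratio $L(m)/\min_kL(k)$ tends to one
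whenever $s^2/V$ stays bounded.

\section{Examples}

\subsection{Designs that are not exactly orthogonal}\label{sec:design}

Take any design with at least $N+1$ distinct points, and put
$\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. As the models are nested, we can
orthogonalize the basis in this norm by the Gram--Schmidt process, and rescale
it, without changing the models, the priors on $\mu$, the predictors or $m$
\citep[compare][]{BB,BBGR}. If $\Xs$ is drawn from the observed covariates, then
\eqref{eq:orth} holds with $C=1$. Theorem~\ref{thm:main} therefore gives
\[
\|\bar\mu-\tilde\mu_m\|_n^2\;\leq\;\min_k\|\bar\mu-\tilde\mu_k\|_n^2+8s^2\delta_n
\]
for every such design, in the whole range $N/n\to0$.

Now let $X$ and $\Xs$ be uniform on $[0,1]$, let $\|\cdot\|$ be the $L^2[0,1]$
norm, and fix $\eta\in(0,1)$. By \citet[Theorem~1 and Section~3]{CDL}, outside
an event of probability at most $2(N+1)\exp\{-c_\eta n/(N+1)^2\}$, where
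$c_\eta>0$, all polynomials $f$ of degree at most $N$ satisfy
$\bigl|\|f\|_n^2-\|f\|^2\bigr|\leq\eta\|f\|^2$. Since
$\|\bar\mu-\tilde\mu_k\|_n^2\leq s^2$ for all $k$, we then have
\[
\|\bar\mu-\tilde\mu_m\|^2\;\leq\;\min_k\|\bar\mu-\tilde\mu_k\|^2
+8s^2\delta_n+\frac{2\eta s^2}{1-\eta}.
\]
If $N^2\log n/n\to0$, the exceptional probabilities are summable for every
$\eta$. By the Borel--Cantelli lemma, the excess predictive squared error then
tends to zero almost surely, with no orthogonality imposed on the sample. For
larger $N$ we make no claim about this population error when \eqref{eq:orth}
fails. The formula \eqref{eq:loss}, to which the original theorem refers, then
need not represent it.

\subsection{The shrinkage factors and the moment condition}\label{sec:shrink}

The factor $R_k^2$ in \eqref{eq:key} cannot be removed, even under the moment
condition of \citet{TG}. Let $\pi$ have density $2(1+\omega)^{-3}$, which is
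their hyper-$g$ prior with $(\nu,a,b)=(2,4,1)$. Take $N=7$ and, for each large
$n$, a response with $R_6^2=0$ and $R_7^2=1/2$.

Under $\bg_7$, the likelihood \eqref{eq:lik} is proportional to
$(nu)^{7/2}(1+u)^{-(n-1)/2}$. This is at most $(nu)^{7/2}e^{-nu/8}$, hence
uniformly bounded, and it converges to $(9\omega)^{7/2}e^{-9\omega/2}$. As $\pi$
has a finite mean, $\E[\omega|\by,\bg_7]$ has a finite limit, and the moment
condition holds. Moreover $\xi_7\to1$ by Step~2. Under $\bg_6$, the posterior
density of $v=8\omega/n$ is proportional to $\{v/(1+v)\}^3(v+8/n)^{-3}$, which
increases to $(1+v)^{-3}$. Consequently
\[
\xi_6\;\longrightarrow\;
\frac{\int_0^\infty(1+v)^{-4}\,dv}{\int_0^\infty(1+v)^{-3}\,dv}=\frac23 ,
\]
so $\xi_6<\xi_7$ for large $n$, and $\xi_6$ does not tend to one.

Dropping the moment condition also extends the scope of the theorem. The
hyper-$g$ prior recommended by \citet{TG}, with $(\nu,a,b)=(1,2,1)$, has density
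$\frac12\omega^{-1/2}(1+\omega)^{-3/2}$ and infinite mean. Since
$\ell_N(\omega)\to1$ as $\omega\to\infty$, we have $\E[\omega|\by,\bg_N]=\infty$
for every dataset. The original statement thus excludes this prior, whereas
Theorem~\ref{thm:main} covers it.

\subsection{The exact minimizer}

Let $N^\star$ minimize $L$. By \eqref{eq:compare},
$0\leq L^0(N^\star)-L^0(m)\leq8Cs^2\delta_n$. The minimizer of either loss
therefore asymptotically minimizes the other, and $N^\star=m$ whenever all other
values of $L^0$ exceed $L^0(m)$ by more than $8Cs^2\delta_n$. This is the sense
in which we recover the convergence of minimizers mentioned at the end of the
original proof. Without separation, the two integers can differ along a sequence
of datasets satisfying both original hypotheses.

To see this, take $N=2$, $\omega\equiv1$ and equal prior model probabilities.
For each large $n$, choose $\by$ with $s=1$, $\hat\lambda_2=0$ and $\ell_1=2$.
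This is possible because $\ell_1$ increases continuously from below $1$ to above
$2$ as $R_1^2$ runs over $[0,1]$. By \eqref{eq:lik}, $\ell_0=1$ and
$\ell_2=O(n^{-1/2})$. Hence $p_1$ and $\tilde p_1$ tend to $2/3$ and $p_2\to0$,
so eventually $m=1$. But $w_1>0=w_2$, and eventually
\[
\tilde p_1<\xi_2=\frac{n}{n+4}<\xi_1=\frac{n}{n+3},
\]
so that $L(2)<L(1)$.

\section{Concluding Remarks}

The asymptotic optimality of the MPM under mixtures of $g$-priors follows from
the inequalities \eqref{eq:compare} and \eqref{eq:key}. The first bounds the
effect of shrinkage on the loss in terms of $(1-\xi_k)R_k^2$, and the second
shows that this product is uniformly small when $N=o(n)$. Neither uses the
values of the posterior model probabilities, the smoothness of $\mu$, or
normality of the true errors. In particular, no consistency result for model
selection is required.

\end{document}
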